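# Sharp Complexity Bounds for the Non-Monotone Conjugate Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst-case behavior of Konnov's conjugate subgradient method without line-search, as implemented with geometric reduction of the step-size. For convex Lipschitz functions whose $\varepsilon$-optimal points lie within distance $O(\varepsilon^\omega)$ of the solution set, $0\le\omega\le1$, it attains accuracy $\varepsilon$ in $\exp(O(\varepsilon^{\omega-2}))$ iterations. Under inequalities on the parameters that the published values satisfy, this order is attained by piecewise linear functions of three variables, which depend on $\varepsilon$. For $\omega=1$ it is attained even by functions of two variables that are within a factor $1\pm\xi$ of the Euclidean norm, for any fixed $\xi\in(0,1)$. We also construct one function of two variables with quadratic growth on which the best error after $k$ iterations has exact order $1/\ln k$.

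## 1 Introduction

Let a convex Lipschitz function $f:\mathbb R^n\to\mathbb R$ be given by its values and one subgradient at each point. We study the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Its solution set and optimal value are written $X^*$ and $f^*$, and we put

$$\Delta(x)=f(x)-f^*,\qquad \delta(x)=\operatorname{dist}(x,X^*).$$

The difficulty of (1.1) is commonly measured by an exponent $\omega\in[0,1]$ such that $\Delta(x)\le\varepsilon$ implies $\delta(x)=O(\varepsilon^\omega)$. The value $\omega=0$ covers all coercive functions, $\omega=1/2$ means quadratic growth, and $\omega=1$ means a sharp minimum. When the constants of the problem are known, the subgradient method with suitable step-sizes needs $O(\varepsilon^{2\omega-2})$ iterations if $\omega<1$ and $O(\ln(1/\varepsilon))$ iterations if $\omega=1$. See [7, 8, 12], and [13] for matching lower bounds in high dimension.

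The conjugate subgradient methods of Lemaréchal [11] and Wolfe [14] move along short convex combinations of recent subgradients and use a line-search. Konnov [10] suggested a version that needs neither a line-search nor the constants of the problem. It takes the shortest vector in the segment between the old direction and the new subgradient, reduces the step-size whenever a descent test fails, and restarts when the direction is short or the path is long. He proved that the best value tends to $f^*$. On a well-known non-smooth test problem, his implementation reached accuracy $10^{-1}$ in 141 iterations and $10^{-5}$ in 860, which looks like linear convergence. To our knowledge, no rate has been established for this method on non-smooth functions.

We determine how far the convergence theorem of [10] can be strengthened for that implementation. Let $N(\varepsilon)$ be the first index $k$ with $\Delta(x^k)\le\varepsilon$. Under conditions (B1)–(B2) below, which the published parameters satisfy, the worst case in every dimension $n\ge3$ is

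$$\ln N(\varepsilon)\asymp\varepsilon^{\omega-2}.$$

Thus the best possible uniform error estimates are of order $(\ln k)^{-1/2}$ for general convex functions, $(\ln k)^{-2/3}$ under quadratic growth, and $(\ln k)^{-1}$ for sharp minima. The last bound cannot be improved even in the plane, for functions close to the Euclidean norm. By contrast, the subgradient method with harmonic step-sizes, to which the method was compared in [10], has polynomial complexity for sharp minima.

These hard functions depend on $\varepsilon$. In Section 5 we give a single function of two variables on which the error has order $1/\ln k$ for all large $k$. That construction needs only (B1). It shows more generally that the rate $O(1/k)$ under quadratic growth is lost whenever the step-size after $s$ failed tests decreases monotonically and is $o(1/s)$.

The examples share one mechanism. A short direction changes very little in one iteration, so many descent tests can fail while it adjusts. The step-size then becomes so small that the distance restart, which would restore it, is out of reach.

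The slow zigzagging of two-point minimum-norm updates is classical in the theory of conditional gradient methods [4]. Convex counterexamples for line-search methods were given in [2, 3, 14]; functions that are the sum of an absolute value and a linear term, which we also use, were studied in [2]. Worst-case bounds for smooth conjugate gradient methods with exact line-search are obtained in [5]. In the other direction, the two-point update combined with a line-search gives nearly linear local convergence on suitably structured functions with quadratic growth [6]. These works do not treat the step-size rule of [10].

## 2 Basic Preliminaries

Fix $L>0$, $M>0$ and $\omega\in[0,1]$. We use the following assumptions on the problem.

**(A1)** *The function $f$ is convex and $L$-Lipschitz, $X^*\neq\emptyset$, and $\delta(x^0)\le M$.*

**(A2)** *If $0<\varepsilon\le1$ and $\Delta(x)\le\varepsilon$, then $\delta(x)\le M\varepsilon^\omega$.*

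We now describe the method as implemented in [10, Section 5], where function value restarts are switched off. Its parameters are numbers $\theta,\sigma\in(0,1)$ and $\beta',\beta'',\beta'''>0$, and a non-increasing positive sequence $\alpha_s\to0$ with $\alpha_0=1$. Three counters $s,l,m$ determine the current values

$$\lambda=\frac{\beta'\alpha_s}{m+1},\qquad \eta=\frac{\beta''\sigma^l}{m+1},\qquad d=\frac{\beta'''\sigma^l}{m+1}.$$

Thus $d=D\eta$, where $D=\beta'''/\beta''$. The shortest element of a closed convex set $X$ is denoted by $\operatorname{Nr}X$.

**Method (CSGI).**

*Step 0:* Set $k=s=l=m=0$, $b=0$ and $p^0=g^0\in\partial f(x^0)$.

*Step 1:* If $\|p^k\|\le\eta$, set $p^k:=g^k$, $l:=l+1$, $b:=0$. (*norm restart*)

*Step 2:* Set $\lambda_k:=\lambda$, $x^{k+1}:=x^k-\lambda_kp^k$, $b:=b+\lambda_k\|p^k\|$, and take $g^{k+1}\in\partial f(x^{k+1})$.

*Step 3:* If $f(x^{k+1})>f(x^k)-\theta\lambda_k\|p^k\|^2$, set $s:=s+1$. (*non-descent step*; otherwise *descent step*)

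*Step 4:* If $b>d$, set $p^{k+1}:=g^{k+1}$, $m:=m+1$, $s:=l:=0$, $b:=0$, $k:=k+1$ and go to Step 1. (*distance restart*)

*Step 5:* Set $p^{k+1}:=\operatorname{Nr}\operatorname{conv}\{p^k,g^{k+1}\}$, $k:=k+1$ and go to Step 1.

The lower bounds use one or both of the following conditions.

**(B1)** $\beta''<1$ *and* $\beta'<\beta'''$.

**(B2)** $\alpha_s=\sigma^s$ *and* $(1-\sigma)/(1+\sigma)<\theta$.

The choice in [10] is $\alpha_s=\sigma^s$ and

$$\theta=0.3,\quad \sigma=0.8,\quad \beta'=0.05,\quad \beta''=0.4\|g^0\|,\quad \beta'''=\beta'\|g^0\|/0.7.$$

All our examples have $\|g^0\|=1$, so this choice satisfies (B1)–(B2). For such examples, (B1) says essentially that the first iteration causes no restart.

A *stage* is a maximal run of steps with the same $m$. An *epoch* is a maximal run of steps with the same $m$ and $l$. From now on, $p^k$ is the direction actually used in step $k$, and

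$$\tilde p^{k+1}=\operatorname{Nr}\operatorname{conv}\{p^k,g^{k+1}\}=(1-\tau_k)p^k+\tau_kg^{k+1},\qquad \psi_k=\langle p^k-g^{k+1},p^k\rangle .$$

Each epoch starts with $p^k=g^k$, and $\|p^k\|$ is non-increasing within it. The number $\tau_k$ is the projection of $\psi_k/\|p^k-g^{k+1}\|^2$ onto $[0,1]$, with $0/0=0$. If this ratio belongs to $[0,1]$, then

$$\langle g^{k+1},\tilde p^{k+1}\rangle=\|\tilde p^{k+1}\|^2=\|p^k\|^2-\tau_k\psi_k. \tag{2.1}$$

Convexity gives

$$f(x^{k+1})-f(x^k)+\lambda_k\|p^k\|^2\le\lambda_k\psi_k. \tag{2.2}$$

The letters $c,C$ denote positive constants that may change from line to line. In Sections 2 and 3 they depend only on $L,M,\omega$ and the parameters.

The first lemma is the standard estimate of [11, 14]; see also [10, Lemma 2.2].

**Lemma 2.1.** *Let (A1) hold and $\kappa=(1-\theta)/(4L^2)$. At a non-descent step, $\tau_k\ge\kappa\|p^k\|^2$. For any $r>0$, an epoch contains at most $4L^2/((1-\theta)r)^2$ non-descent steps with $\|p^k\|\ge r$.*

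**Proof.** At such a step, (2.2) gives $\psi_k>(1-\theta)\|p^k\|^2$. Since $\|p^k-g^{k+1}\|\le2L$, the first assertion follows. Comparing $\tau_k$ with the weight $\kappa\|p^k\|^2$ gives

$$\|\tilde p^{k+1}\|^2\le\|p^k\|^2-\kappa(1-\theta)\|p^k\|^4.$$

Hence $\|p^k\|^{-2}$ increases by at least $\kappa(1-\theta)$. Its initial value is at least $L^{-2}\ge\kappa(1-\theta)$, which gives the second assertion. $\Box$

Recall that $p$ is an *$e$-subgradient* at $x$ if $f(y)\ge f(x)+\langle p,y-x\rangle-e$ for all $y$. The next proof uses the error recursion of aggregate subgradient methods [9]. Its bound in terms of $d$ is a variant of [10, Lemma 2.3].

**Lemma 2.2.** *Let (A1) hold. Consider an epoch with distance threshold $d$ and first step-size $\bar\lambda$, and put*

$$e=\min\{2Ld,\ 4L^2\bar\lambda\}.$$

*For each of its steps, $p^k$ is an $e$-subgradient at $x^k$. If step $k$ causes no distance restart, then $\tilde p^{k+1}$ is an $e$-subgradient at $x^{k+1}$.*

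**Proof.** The first direction has error zero. If $p^k$ has error $e_k$, then by (2.2) the vector $\tilde p^{k+1}$ has error at most

$$(1-\tau_k)(e_k+\lambda_k\psi_k).$$

Since $\psi_k\le2L\|p^k\|$, the error never exceeds $2Lb$. If $\tau_k=1$, the new error is zero. Otherwise $\psi_k\le4L^2\tau_k$, and the inequality $(1-\tau_k)(1+\tau_k)\le1$ shows that the bound $4L^2\bar\lambda$ is preserved. $\Box$

For $0<\varepsilon\le1$ we set

$$R=M\varepsilon^\omega,\qquad \rho=\varepsilon/R.$$

An epoch is called *accurate* if the number $e$ in Lemma 2.2 is at most $\varepsilon/2$.

**Lemma 2.3.** *Let (A1)–(A2) hold.*

*(i) If $\Delta(x)>\varepsilon$, then $\Delta(x)\ge\rho\max\{R,\delta(x)\}$. Subgradients at $x$ have norm at least $\rho$, and $(\varepsilon/2)$-subgradients have norm at least $\rho/2$.*

*(ii) Consider only iterations $k<N(\varepsilon)$. In an accurate epoch $\|p^k\|\ge\rho/2$, and such an epoch can end by a norm restart only if $\eta\ge\rho/2$.*

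*(iii) At every iteration $k<N(\varepsilon)$ we have $\|p^k\|\ge c\varepsilon$. A norm restart at such an iteration leaves $d\ge c\varepsilon$.*

**Proof.** Let $x^*$ be the projection of $x$ onto $X^*$. Choose $t\in(0,1)$ with $\Delta(x^*+t(x-x^*))=\varepsilon$. Then $t\delta(x)\le R$ and $\varepsilon\le t\Delta(x)$, so $\Delta(x)\ge\rho\delta(x)$. Also $\Delta(x)>\varepsilon=\rho R$. An $e$-subgradient $p$ satisfies $\|p\|\delta(x)\ge\Delta(x)-e$. This proves (i), and (ii) follows from Lemma 2.2.

In an inaccurate epoch, $d>\varepsilon/(4L)$ and $\eta>\varepsilon/(4LD)$. Each of its directions is either a subgradient or longer than $\eta$. Finally, a norm restart at the beginning of a stage requires $\eta\ge\|g^k\|\ge\rho$. Since $\rho\ge\varepsilon/M$, we obtain (iii). $\Box$

The last lemma converts a small step-size into a lower bound.

**Lemma 2.4.** *Let (A1)–(A2) hold and $\Delta(x^k)\ge2\varepsilon$ for all $k\le J$. Suppose that the method enters iteration $J$ with $d-b\ge\varepsilon$ and step-size $\lambda$. Then $N(\varepsilon)\ge c\varepsilon/\lambda$.*

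**Proof.** Take $c_1\le\min\{1,1/L\}$ no larger than the constant in Lemma 2.3(iii). As long as the path traveled from $x^J$ is shorter than $c_1\varepsilon$, we have $\Delta(x^k)>\varepsilon$. No distance restart occurs during this time, since every norm restart leaves $d\ge c_1\varepsilon$. Therefore each of these steps has length at most $L\lambda$. $\Box$

## 3 The Upper Complexity Bound

Lemma 2.1 alone does not give the right exponent when $\omega>0$. We need an estimate that takes the growth of $f$ into account.

**Lemma 3.1.** *Let (A1)–(A2) hold. An epoch with thresholds $\eta$ and $d$ contains at most*

$$1+C\Big(\frac1{\rho^2}+\frac{R+d}{\varepsilon\eta}\Big)$$

*non-descent steps with $k<N(\varepsilon)$.*

**Proof.** Truncate the epoch at $N(\varepsilon)$ and discard its last step. The remaining steps have total length at most $d$ and satisfy $p^{k+1}=\tilde p^{k+1}$. Lemma 2.1 accounts for those with $\|p^k\|>\rho/2$. None of the others is the first step of the epoch, so they have $\|p^k\|>\eta$.

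Let $P$ be the projection onto $X^*$, and put

$$v(x)=\frac{x-P(x)}{\max\{R,\delta(x)\}},\qquad a_k=\langle p^k,v(x^k)\rangle .$$

The vector $v(x)$ is the projection of $(x-P(x))/R$ onto the unit ball. Hence $\|v(x)\|\le1$ and $v$ is $(1/R)$-Lipschitz. By Lemma 2.3(i), $\langle g^{k+1},v(x^{k+1})\rangle\ge\rho$. If $\|p^k\|\le\rho/2$, it follows that

$$a_{k+1}\ge(1-\tau_k)\Big(a_k-\frac{\lambda_k\|p^k\|^2}{R}\Big)+\tau_k\rho\ \ge\ a_k-\frac{\lambda_k\|p^k\|^2}{R}+\frac{\tau_k\rho}{2}. \tag{3.1}$$

Take $r=2^{-i}\rho$ with $i\ge1$. The steps with $r/2<\|p^k\|\le r$ are consecutive; let $n_r$ of them be non-descent steps. Summing (3.1) over this block and using Lemma 2.1 gives

$$n_r\,\frac{\kappa r^2}{4}\,\frac{\rho}{2}\le2r+\frac{rd}{R},\qquad\text{that is,}\qquad n_r\le\frac{8(2R+d)}{\kappa\varepsilon r}.$$

Only values $r>\eta$ occur, and their reciprocals sum to at most $2/\eta$. $\Box$

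**Theorem 3.1.** *Let (A1)–(A2) hold and $\alpha_s=\sigma^s$. Then, for $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\le\exp(C\varepsilon^{\omega-2}),$$

*where $C$ does not depend on the dimension.*

**Proof.** We consider only steps $k<N(\varepsilon)$. Observe that $\rho^{-2}$, $\varepsilon^{-1}$ and $\rho^{-1}\ln(1/\varepsilon)$ are all $O(\varepsilon^{\omega-2})$.

*Part 1: The number of non-descent steps in a stage.* Suppose the stage has an inaccurate epoch, and take the last one. It begins with $\lambda>\varepsilon/(8L^2)$, hence with $s=O(\ln(1/\varepsilon))$. Since $d=D\eta$ and $\eta>\varepsilon/(4LD)$, Lemma 3.1 shows that it adds

$$O(\rho^{-2}+R\varepsilon^{-2}+\varepsilon^{-1})=O(\varepsilon^{\omega-2})$$

non-descent steps.

It remains to count the non-descent steps in accurate epochs. Each such epoch, except possibly the last epoch of the stage, ends by a norm restart and so has $\rho/2\le\eta\le\beta''$. By Lemma 2.1 it contributes $O(\eta^{-2})$ steps, and these bounds sum geometrically to $O(\rho^{-2})$. An accurate last epoch contributes $O(\rho^{-2})$, because its directions have norm at least $\rho/2$. Thus $s\le S:=C\varepsilon^{\omega-2}$ throughout every stage.

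*Part 2: The length of a stage.* Apart from its last step, stage $m$ has total path length at most $\beta'''/((1-\sigma)(m+1))$. By Part 1 and Lemma 2.3(iii), each step has length at least $c\varepsilon\beta'\sigma^S/(m+1)$. The stage therefore has at most $1+C\varepsilon^{-1}\sigma^{-S}$ steps.

*Part 3: The number of stages.* Put $m_0=\lceil8L^2\beta'/\varepsilon\rceil$. The whole path in stage $m$ has length $O(1/(m+1))$, so $\delta(x^k)=O(\ln(1/\varepsilon))$ at the beginning of stage $m_0$. From then on $\lambda_k\le\varepsilon/(8L^2)$, and all epochs are accurate. Hence

$$\begin{aligned}
\delta(x^{k+1})^2&\le\delta(x^k)^2-2\lambda_k\big(\Delta(x^k)-\varepsilon/2\big)+\lambda_k^2L^2\\
&\le\delta(x^k)^2-\lambda_k\Delta(x^k)/2\ \le\ \delta(x^k)^2-\lambda_k\rho\,\delta(x^k)/2 .
\end{aligned}$$

This gives $\delta(x^{k+1})\le\delta(x^k)-\lambda_k\rho/4$. The first step-size of stage $m$ is $\beta'/(m+1)$. Summing over stages, we see that every stage reached satisfies

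$$\ln(m+1)=O\big(\varepsilon^{\omega-1}\ln(1/\varepsilon)\big). \tag{3.2}$$

Combining this with Part 2 completes the proof. $\Box$

Part 3 also applies to the subgradient method with $\lambda_k=\beta'/(k+1)$, if each step is regarded as a stage. For that method, (3.2) bounds the logarithm of the total number of iterations. The next section shows that (CSGI) is worse by almost a full power of $1/\varepsilon$ in the exponent.

## 4 The Lower Complexity Bounds

Throughout this section we assume (B1)–(B2). Let $K$ be a large integer; constants will not depend on it. Put

$$\lambda_k=\beta'\sigma^k,\qquad r=\beta''\sigma^{K-3/2},\qquad \gamma=\sqrt{1-r^2},\qquad W=\frac{\gamma\lambda_K}{1+\sigma}.$$

Thus $r\asymp W\asymp\sigma^K$.

We write $x=(w,y)$, where $w\in\mathbb R$ and $y$ has one or two coordinates. Let $\mathbf e$ be the first coordinate vector in the space of $y$. Define

$$f_1(x)=\gamma|w|+r\langle\mathbf e,y\rangle,$$

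and points $x^k=(w_k,y^k)$ by

$$w_k=(-\sigma)^{k-K}W,\qquad y^k=\Big(r\sum_{i=k}^{K-1}\lambda_i\Big)\mathbf e,\qquad 0\le k\le K.$$

In particular, $x^K=(W,0)$, $\|y^k\|=O(r|w_k|)$, and $\|x^0\|\le\beta'$ for large $K$.

**Lemma 4.1.** *Suppose that $f=f_1$ near each of $x^0,\dots,x^K$. For large $K$, (CSGI) generates these points, has $\|g^0\|=1$, and enters iteration $K$ with*

$$m=0,\quad s=K,\quad p^K=(0,r\mathbf e),\quad \eta=\sqrt\sigma\,r,\quad d-b=(\beta'''-\beta')\sigma^{K-1}.$$

**Proof.** We show by induction that step $k<K$ is made with $s=l=k$ and with the unit vector $p^k=g^k=(\gamma\operatorname{sgn}w_k,r\mathbf e)$. For $k=0$ this follows from $\beta''<1$.

Since $\gamma\lambda_k=(1+\sigma)|w_k|$, such a step leads to $x^{k+1}$. It decreases $f$ by

$$\lambda_k\Big(\gamma^2\frac{1-\sigma}{1+\sigma}+r^2\Big)<\theta\lambda_k,$$

so it is a non-descent step. There is no distance restart, because $b=\beta'\sigma^k<\beta'''\sigma^k=d$. Finally, $\tilde p^{k+1}=(0,r\mathbf e)$. This causes a norm restart exactly when $r\le\beta''\sigma^k$, that is, when $k+1\le K-1$. $\Box$

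Both examples continue this sequence by prescribing vectors $g^{K+1},\dots,g^{K+T}$ and setting

$$x^{k+1}=x^k-\lambda_kp^k,\qquad p^{k+1}=\operatorname{Nr}\operatorname{conv}\{p^k,g^{k+1}\},\qquad K\le k<K+T. \tag{4.1}$$

The total length of these steps is at most $r\lambda_K/(1-\sigma)=O(rW)$.

**Lemma 4.2.** *In the setting of Lemma 4.1, let (A1)–(A2) hold with constants independent of $K$. Suppose that:*

*(i) $f$ is differentiable at $x^k$ with gradient $g^k$, and $\|p^k\|>\sqrt\sigma\,r$, for $K<k\le K+T$;*

*(ii) all steps in (4.1) are non-descent steps;*

*(iii) $\Delta(x^k)\ge W/2$ for $0\le k\le K+T$.*

*Then there are $c_0,c>0$ such that, for large $K$,*

$$N(\varepsilon)\ge c\,\sigma^{-T}\qquad\text{whenever}\quad c_0\sigma^{K+1}<\varepsilon\le c_0\sigma^K.$$

**Proof.** The path in (4.1) has length $O(\sigma^{2K})$, so it causes no distance restart. By (i) there is no norm restart either. Thus the method follows (4.1) and enters iteration $K+T$ with step-size $\beta'\sigma^{K+T}$ and $d-b\ge(\beta'''-\beta')\sigma^{K-1}/2$. For small $c_0$, Lemma 2.4 applies with $J=K+T$. $\Box$

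Every small $\varepsilon$ lies in one of these intervals, and then $r\asymp\varepsilon$. It remains to make $T$ large. We begin with a sharp minimum that is almost perfectly conditioned.

**Theorem 4.1.** *Let (B1)–(B2) hold and $\xi\in(0,1)$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, there are a convex function $f:\mathbb R^2\to\mathbb R$ and a point $x^0$ with $\|x^0\|\le\beta'$ and $\|g^0\|=1$ for which*

$$(1-\xi)\|x\|\le f(x)\le(1+\xi)\|x\|\quad\text{for all }x,\qquad N(\varepsilon)\ge\exp(c/\varepsilon).$$

*The bound holds for every choice of subgradients.*

**Proof.** Choose $\zeta\in(0,\xi]$ with $4\zeta^2<\min\{\theta/2,\,1-\sqrt\sigma\}$. Put

$$T=\lfloor\zeta/r\rfloor,\qquad g^{K+j}=(\gamma,(1-j)r),\quad 0\le j\le T.$$

Let $v_j$ be the second coordinate of $p^{K+j}$. We claim that

$$\langle g^{K+j},p^{K+j}\rangle=\|p^{K+j}\|^2,\qquad r-4j\zeta r^2\le v_j\le r. \tag{4.2}$$

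This is true for $j=0$. If it holds for some $j<T$, then $\psi_{K+j}=rv_j\in(0,r^2]$. Also $\|p^{K+j}-g^{K+j+1}\|\ge1/2$, so $0<\tau_{K+j}\le4r^2$. The equality in (4.2) for $j+1$ now follows from (2.1). The inequalities follow from

$$v_{j+1}=v_j-\tau_{K+j}(v_j+jr),\qquad 0<v_j+jr\le\zeta.$$

In particular, $\|p^{K+j}\|\ge v_j\ge(1-4\zeta^2)r>\sqrt\sigma\,r$.

Let $h$ be the continuous piecewise linear function with $h(y)=ry$ for $y\ge0$ whose slope, as $y$ decreases, changes from $(1-j)r$ to $-jr$ at the point

$$y^{K+j}-\tfrac\theta2\lambda_{K+j}v_j,\qquad 0\le j<T.$$

It is convex, and its slopes belong to $[-\zeta,\zeta]$. Define

$$f(x)=\max\{\gamma|w|+h(y),\ (1-\xi)\|x\|\}.$$

The stated bounds on $f$ hold. So do (A1)–(A2), with $\omega=1$, $L=2$ and $M=\max\{\beta',1/(1-\xi)\}$.

At every point $x^k$ with $0\le k\le K+T$, the first expression in the maximum equals $(1+O(r))\|x^k\|$. It is therefore the only active one for large $K$, and it is at least $W/2$. Since $w_k>0$ for $k\ge K$, the gradients are as prescribed. For $k=K+j<K+T$,

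$$f(x^k)-f(x^{k+1})=\lambda_k\big(\|p^k\|^2-(1-\theta/2)rv_j\big)\le\lambda_k\|p^k\|^2(\theta/2+4\zeta^2)<\theta\lambda_k\|p^k\|^2 .$$

Lemma 4.2 applies with $T\asymp1/\varepsilon$. $\Box$

For $\omega<1$ we need more non-descent steps. We obtain them by making the direction turn more slowly, while a third coordinate oscillates.

**Theorem 4.2.** *Let (B1)–(B2) hold and $\omega\in[0,1]$. There are $M,c>0$ such that, for every sufficiently small $\varepsilon$, there are a piecewise linear function $f:\mathbb R^3\to\mathbb R$ with a unique minimizer and a point $x^0$ which satisfy (A1)–(A2) with $L=1$, have $\|g^0\|=1$, and give*

$$N(\varepsilon)\ge\exp(c\,\varepsilon^{\omega-2})$$

*for every choice of subgradients.*

**Proof.** Put $\nu=(1-\sigma)/4$. Let $\zeta>0$ be a small constant depending only on $\theta$ and $\sigma$, and then let $K$ be large. Set

$$t=\zeta\nu r^{1-\omega},\qquad T=\lfloor\zeta\nu^2r^{\omega-2}\rfloor,\qquad \chi_k=(-1)^{k-K-1}.$$

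*Part 1: The directions.* Write $p^k=(\chi_ku_k,q^k)$ with $q^k\in\mathbb R^2$, so that $u_K=0$ and $q^K=(r,0)$. Let $z^{k+1}$ be the unit vector obtained by rotating $q^k/\|q^k\|$ counterclockwise through a right angle. In (4.1), take

$$g^{k+1}=(\chi_{k+1}\nu,\ tz^{k+1}).$$

We claim that, for $K<k\le K+T$,

$$(1-4\zeta)r^2\le\|p^k\|^2\le r^2,\qquad (1-6\zeta)r^2\le\nu u_k\le r^2,\qquad \|q^k\|\ge r/2. \tag{4.3}$$

Suppose that this holds up to the index $k$, or that $k=K$. Then

$$\psi_k=\|p^k\|^2+\nu u_k\in(0,2r^2],\qquad \|p^k-g^{k+1}\|\ge\nu,$$

so $0<\tau_k\le2r^2/\nu^2<1/2$. By (2.1), the squared norm decreases by at most $4r^4/\nu^2$ per step, hence by at most $4\zeta r^2$ in $T$ steps. Again by (2.1),

$$\|p^{k+1}\|^2=\langle g^{k+1},p^{k+1}\rangle=\nu u_{k+1}+\tau_kt^2,$$

and $\tau_kt^2\le2\zeta r^2$. This gives the bounds on $u_{k+1}$. Since $u_{k+1}=O(r^2)$, the bound on $q^{k+1}$ follows. This proves (4.3), and $\|p^k\|>\sqrt\sigma\,r$ for small $\zeta$.

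We have $q^{k+1}=(1-\tau_k)q^k+\tau_ktz^{k+1}$. Thus $q^k$ turns strictly counterclockwise, through an angle of at most $4\tau_kt/r\le8rt/\nu^2$. The total angle is at most $8\zeta^2\nu\le1$. Consequently, $\langle z^i,q^j\rangle$ has the sign of $j-i+1$.

By summing the steps between $y^k$ and $y^i$, we obtain

$$\langle z^i,y^k-y^i\rangle\le0\qquad(K<i\le K+T,\ \ 0\le k\le K+T). \tag{4.4}$$

For $k\ge K$, equality holds only when $i=k$ or $i=k+1$. For $k<K$ we have used that $y^k-y^K$ is a positive multiple of $q^K$.

*Part 2: The first coordinate.* Put $u_i=r^2/\nu$ for $i>K+T$, and

$$\bar w=W-\sum_{i>K}\chi_i\lambda_iu_i.$$

Since $w_{K+1}=W$, we have $w_k-\bar w=\sum_{i\ge k}\chi_i\lambda_iu_i$ for $K<k\le K+T$. By (4.3),

$$\nu\chi_k(w_k-\bar w)=\lambda_kr^2\Big(\frac1{1+\sigma}+\vartheta_k\Big),\qquad |\vartheta_k|\le\frac{6\zeta}{1-\sigma}. \tag{4.5}$$

For small $\zeta$, it follows that $\operatorname{sgn}(w_k-\bar w)=\chi_k$ and that $|w_k-\bar w|$ decreases with $k$. Moreover,

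$$0<w_k\le W,\qquad 0<\nu(W-\bar w)<\lambda_{K+1}r^2. \tag{4.6}$$

*Part 3: The function.* Put $H=4W/t$ and $x^*=(0,0,-H)$. For a small $\delta_0>0$, define $f=\max\{f_1,f_2,f_3\}$, where

$$f_2(x)=\gamma W+\nu\big(|w-\bar w|-|W-\bar w|\big)+t\max_{K<i\le K+T}\big\{\langle z^i,y-y^i\rangle-(i-K)\delta_0\big\},$$

$$f_3(x)=\max\Big\{\frac t{16}\|x-x^*\|_\infty,\ \frac14\big(\|x-x^*\|_\infty-H\big)\Big\}.$$

This function is convex, piecewise linear and 1-Lipschitz.

The second coordinate of every $z^i$ is at least $\cos1>1/2$. Using (4.4) with $y^K=0$, we get

$$f_2(x^*)\le2W-tH/2=0.$$

Also $f_1(x^*)=f_3(x^*)=0$. Hence $f^*=0$ and $X^*=\{x^*\}$.

If $f(x)\le\varepsilon'$ with $0<\varepsilon'\le1$, then

$$\|x-x^*\|_\infty\le\min\{4H\varepsilon'/W,\ H+4\varepsilon'\}\le4(HW^{-\omega}+1)(\varepsilon')^\omega .$$

Here the first term of the minimum is used for $\varepsilon'\le W$ and the second for $\varepsilon'>W$. Since $H=O(W^\omega)$, assumptions (A1)–(A2) hold with $M$ independent of $K$.

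*Part 4: The active pieces.* For $k<K$ we have $W\le\sigma|w_k|$. Since $\gamma>1/2$, (4.4) gives

$$f_2(x^k)\le\gamma W+\nu|w_k-W|\le(\gamma\sigma+2\nu)|w_k|<\gamma|w_k|\le f_1(x^k).$$

For $k=K$ we have $f_2(x^K)=\gamma W-t\delta_0<f_1(x^K)$.

For $K<k\le K+T$, the first coordinate of $y^k$ is at most $-\lambda_Kr$. Thus (4.6) gives, for small $\delta_0$,

$$f_1(x^k)\le\gamma W-\lambda_Kr^2<f_2(x^k).$$

By the equality cases of (4.4), only the index $i=k$ is active in $f_2(x^k)$ when $\delta_0$ is small.

Finally, put $A_k=\max\{|w_k|,W\}$. For large $K$ and $0\le k\le K+T$,

$$\|x^k\|\le2A_k,\qquad \max\{f_1(x^k),f_2(x^k)\}\ge\tfrac34A_k,\qquad f_3(x^k)\le\tfrac12A_k .$$

So $f_3$ is inactive. The hypothesis of Lemma 4.1 and conditions (i) and (iii) of Lemma 4.2 hold.

*Part 5: The descent test.* Step $K$ decreases $f$ by $t\delta_0$. By (4.5), a step with $K<k<K+T$ decreases it by

$$\lambda_kr^2\Big(\frac{1-\sigma}{1+\sigma}+O(\zeta)\Big)+t\delta_0,$$

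where the constant in $O(\zeta)$ depends only on $\sigma$. By (B2) and (4.3), all these decreases are less than $\theta\lambda_k\|p^k\|^2$, provided that first $\zeta$ and then $\delta_0$ are small. Lemma 4.2 now applies with $T\asymp\varepsilon^{\omega-2}$. $\Box$

Further coordinates can be added to the norm in $f_3$ without affecting the proof. Write $\varphi_k=\min_{i\le k}f(x^i)$. Theorems 3.1 and 4.2 show that, under (B1)–(B2), for $n\ge3$, $L\ge1$ and sufficiently large $M$,

$$\sup\{\varphi_k-f^*:\ (f,x^0)\text{ satisfies (A1)–(A2)}\}\asymp(\ln k)^{-1/(2-\omega)}\qquad(k\to\infty).$$

## 5 Slow Convergence on a Fixed Function

We now drop (B2) and construct one function that delays the method at every level of accuracy. Put

$$Q(t)=\#\{s\ge0:\ \alpha_s\ge t\}.$$

**Theorem 5.1.** *Let (B1) hold and $s\alpha_s\to0$. There are a function $f:\mathbb R^2\to\mathbb R$ with a unique minimizer, a point $x^0$ and a constant $c>0$ with the following properties. Assumptions (A1)–(A2) hold with $\omega=1/2$, $L=1$ and some $M$. The function is differentiable at every iterate, $\|g^0\|=1$, and*

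$$\varphi_k-f^*\ge\frac{c}{Q(c/k)}\qquad\text{for all large }k. \tag{5.1}$$

*In particular, $k(\varphi_k-f^*)\to\infty$. If $\alpha_s=\sigma^s$, then $\varphi_k-f^*\asymp1/\ln k$.*

**Proof.** We take $f(x)=a^2F(x/a)$ with a small $a>0$. After division by $a$, the iterates for $f$ become the iterates for $F$ with $\beta'',\beta'''$ replaced by $\beta''/a,\beta'''/a$. The step-sizes and the ratio $D$ do not change. We work with $F$ and write $x^k=(w_k,y_k)$.

Choose an integer $J\ge1$ with $q:=\sigma^J\le\theta\sigma/4$. Next choose a small $\zeta>0$, and then a small $r_0>0$. Put

$$c_0=D\sqrt\sigma/4,\qquad r_j=q^jr_0,\qquad z_j=c_0r_j,\qquad r_*=\sqrt{a^{-2}-1}.$$

Define

$$F(w,y)=|w|+h(|y|),$$

where $h$ is continuous, $h(0)=0$, and $h$ has slope

- $r_j$ on $(z_{j+1},z_j)$, for $j\ge0$;
- $r_0$ on $(z_0,Y)$;
- $r_*$ on $(Y,\infty)$.

The numbers $a$ and $Y>z_0$ are chosen in Part 2. For small $a$, the function $f$ is convex and 1-Lipschitz. Since $h(y)\asymp y^2$ near zero, (A2) holds with $\omega=1/2$. We suppose for now that no iterate lies on a line of non-differentiability; Part 2 will ensure this.

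We say that the method is in *state $j$* if it enters an iteration with

$$m=0,\quad p^k=(0,r_j),\quad \eta=\sqrt\sigma\,r_j,\quad b\le z_j,\quad z_j/2<y_k<z_j,\quad \max\{|w_k|,\lambda\}\le\zeta r_j^2 .$$

In this state, $d=4z_j$.

*Part 1: State $j$ leads to state $j+1$.* Write $r=r_j$, $r'=qr$ and $\Lambda=\zeta r^2$. Constants in this part do not depend on $j$, $\zeta$ or $r_0$.

While $y_k>z_{j+1}$, we have $\langle g^k,(0,r)\rangle=r^2$, so the direction stays equal to $(0,r)$. The method makes descent steps with constant $\lambda$ until a step crosses the line $y=z_{j+1}$. Since $q\le1/4$, this takes at least

$$\frac{z_j/4}{\lambda r}=\frac{c_0}{4\lambda} \tag{5.2}$$

steps. Afterwards $b\le2z_j$.

We analyze what follows as a run on $|w|+r'y$ with the distance test ignored. At the end we check that it agrees with the true run.

*Case a: Steps before the next norm restart.* Write $p^k=(u_k,v_k)$. Here $r'\le v_k\le r$ and $\sigma r^2<\|p^k\|^2\le r^2$. We claim that

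$$\langle g^k,p^k\rangle=\|p^k\|^2,\qquad 0\le u_k\operatorname{sgn}w_k\le r^2. \tag{5.3}$$

The second relation follows from the first, because

$$u_k\operatorname{sgn}w_k=\|p^k\|^2-r'v_k\ge v_k(v_k-r').$$

The update just after crossing the line has $\psi=r(r-r')$ and $\|p-g\|\ge1$. By (2.1), it establishes (5.3) and reduces the squared norm by at most $r^4$.

If a later step preserves the sign of $w$, it leaves the direction unchanged. If it changes the sign, then $\psi_k=2|u_k|\le2r^2$ and $\|p^k-g^{k+1}\|\ge1$. In this case (2.1) preserves (5.3), and the squared norm decreases by at most $4r^4$. This proves the claim.

By (5.3), every step satisfies $|w_{k+1}|\le\max\{|w_k|,\lambda_kr^2\}$, and a change of sign gives $|w_{k+1}|\le\lambda_kr^2$. In particular, $|w_k|\le\Lambda$ throughout. A descent step satisfies

$$|w_k|-|w_{k+1}|\ge\lambda_k\big(\theta\|p^k\|^2-r'v_k\big)\ge\lambda_k\theta\sigma r^2/2. \tag{5.4}$$

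By the proof of Lemma 2.1, the number $n$ of non-descent steps in Case a is at most $C/r^2$. Each of them increases $|w|$ by at most $\Lambda r^2$. Summing (5.4) therefore gives

$$\sum\lambda_k\le\frac{2(\Lambda+n\Lambda r^2)}{\theta\sigma r^2}+n\Lambda\le C\zeta .$$

Since $n$ is finite, the step-sizes are bounded away from zero. Hence the norm restart occurs after finitely many steps, whose total length is at most $C\zeta r$.

To cause that restart, the squared norm must fall from $r^2$ to $\sigma r^2$. This requires at least $(1-\sigma)/(8r^2)$ changes of sign when $r_0$ is small.

Within a run of consecutive descent steps, $\lambda_k$ is constant. After the first change of sign in the run, we have $|w|\le\lambda_kr^2$, so (5.4) permits at most $2/(\theta\sigma)$ further steps in that run. The total number of changes of sign is thus at most $n+(n+1)(1+2/(\theta\sigma))$. It follows that

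$$c_1/r^2\le n\le C/r^2, \tag{5.5}$$

where $c_1>0$ depends only on $\theta$ and $\sigma$. Since $s\alpha_s\to0$, taking $r_0$ small ensures that from now on

$$\lambda\le\beta'\alpha_{\lceil c_1/r^2\rceil}\le\zeta(r')^2 .$$

*Case b: The next $J$ epochs.* Each starts with the direction $(\operatorname{sgn}w_k,r')$. The method keeps this direction and makes descent steps until $w$ changes sign. The updated direction is then $(0,r')$. Up to that moment, the step-sizes of the epoch sum to at most $2\Lambda$, and its path has length at most $4\Lambda$. After the change of sign, $|w|\le\zeta(r')^2$.

The $i$-th of these epochs has $\eta=\sigma^{i+1/2}r$. Hence the direction $(0,r')$ causes a norm restart for $i<J$, but not for $i=J$, when $\eta=\sqrt\sigma\,r'$.

The crossing step and Cases a and b together have length at most

$$\Lambda r+C\zeta r+4J\Lambda<z_{j+1}/2$$

if $\zeta$ is small. Thus $y$ stays in $(z_{j+1}/2,z_{j+1})$, where $F$ equals $|w|+r'y$ up to a constant. There is no distance restart: in Case a we have $b<3z_j<d$, and in Case b we have $b<z_{j+1}<d$. The true run therefore reaches state $j+1$.

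*Part 2: Reaching state $0$.* Take $a=\beta''\sigma^{I-1/2}/r_0$ for a large integer $I$. Then $\eta=\sigma^{l-I+1/2}r_0$ as long as $m=0$. For a point $x^1=(w_1,y_1)$ with $w_1>0$, put

$$x^0=x^1+\beta'(1,r_*),\qquad Y=y_1+(1-\theta)\beta'r_* .$$

We will choose $y_1>z_0/2$, so that $Y>z_0$ for large $I$.

The gradient of $F$ at $x^0$ is $(1,r_*)$, of norm $1/a$. By (B1), the first step goes to $x^1$ without a restart. It decreases $F$ by at least $\beta'(1+\theta r_*^2)$, so it is a descent step.

Consider the continuation on $|w|+r_0y$. While $\eta\ge2$, every iteration begins with a norm restart. The run is then the plain subgradient method with the same step-size rule, and its first coordinate does not depend on $I$ or $y_1$.

In this plain run, a descent step decreases $|w|$ by at least $\lambda_k(\theta-r_0^2)$. Hence there are infinitely many non-descent steps. Each of them changes the sign of $w$ and leaves $|w|\le\lambda_k$. There is therefore an index $k'$, independent of $I$, at which $|w|$ and $\lambda$ are both at most $\Lambda_0=\zeta r_0^2$. Take $I$ so large that $\eta\ge2$ and $d\ge2\beta'$ through iteration $k'$.

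Each subsequent epoch with $l<I$ ends by a norm restart, at the latest after its first change of sign. Its length is at most $4\Lambda_0\le z_0<d$. In the epoch with $l=I$, the first change of sign produces the direction $(0,r_0)$, with $\eta=\sqrt\sigma\,r_0$ and $b\le z_0$. Throughout, $|w|\le\Lambda_0$.

This finite run is invariant under translation in $y$. For an open interval of values $y_1$, it ends with $z_0/2<y<z_0$. Since $y$ decreases, it is then a run on $F$, and it reaches state $0$.

It remains to avoid the lines of non-differentiability. Over all $I$, there are only countably many possible gradients and step-sizes. All possible displacements $x^k-x^1$ thus belong to a countable set that does not depend on $x^1$. Excluding countably many values of $w_1$, and later of $y_1$, ensures that no iterate lies on $w=0$ or on a line $y=z_j$. The line $y=Y$ is avoided because $y_0>Y>y_1$ and $y_k$ decreases.

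*Part 3: The rate.* Let $k_j$ be the iteration at which state $j$ is reached. For $j\ge1$, (5.5) gives $s\ge n_j:=\lceil c_1/r_{j-1}^2\rceil$ at that iteration. If $k_{j+1}\le k\le k_{j+2}$, then (5.2) gives

$$k\ge\frac{c_0}{4\beta'\alpha_{n_j}},\qquad\text{hence}\qquad Q\Big(\frac{c_0}{4\beta'k}\Big)\ge\frac{c_1}{r_{j-1}^2}.$$

All iterates up to $k$ have $y\ge z_{j+2}/2$, and so $F\ge c\,r_{j-1}^2$ at each of them. This proves (5.1). The condition $s\alpha_s\to0$ implies $Q(t)=o(1/t)$ as $t\to0$, whence $k(\varphi_k-f^*)\to\infty$.

Now let $\alpha_s=\sigma^s$. Then $Q(c/k)\asymp\ln k$. For the converse estimate, (5.5) and Case b show that $s\le C/r_j^2$ up to iteration $k_{j+1}$. Each earlier step decreases $y$ by at least $\beta'\sigma^sr_{j+1}$, so $\ln k_{j+1}\le C/r_j^2$. For $k_j\le k\le k_{j+1}$ we obtain

$$\varphi_k-f^*\le a^2F(x^{k_j})\le Cr_j^2\le C/\ln k. \qquad\Box$$

None of the three lower bounds involves a distance restart. They therefore remain valid if the factor $1/(m+1)$ is replaced by any positive sequence that starts at $1$. For the same reason, they hold for the basic method (CSGM) of [10] with the same step-size rule and with $\eta_t=\beta''\sigma^t$, $d_t=\beta'''\sigma^t$.

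Theorem 5.1 shows that, under (B1) and with geometrically decreasing thresholds, a guarantee of order $1/k$ under quadratic growth requires $\limsup s\alpha_s>0$. We do not determine whether some slowly decreasing sequence $\alpha_s$ achieves this rate.
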